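# The Fastest Random Walk for a Token: Hitting Times $n^2$, $n^{4/3}$ and $n\log n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantee of Markov chain SAG (Even, 2023) depends on the token's random walk only through its hitting time. The walk need not be reversible, and its stationary law is arbitrary. We ask how small the hitting time can be made on a given communication graph, and determine the worst case for every fixed vertex connectivity $k$. On $n$ nodes it is $\Theta(n^2)$ for $k=1$, $\Theta(n^{4/3})$ for $k=2$, and $\Theta(n\log n)$ for $k\ge3$. The first order is classical, and reversible walks cannot improve on it for any fixed $k$. Our walks are computable in polynomial time, and our lower bounds hold for all transition matrices. The same three orders give the optimal communication complexity of memoryless token routing for non-convex optimization with bounded average smoothness constant.

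## 1. Introduction

Let $G=(V,E)$ be a connected graph on $n$ agents, who wish to minimize
$$f(x)=\frac1n\sum_{v\in V}f_v(x),\qquad x\in\mathbb R^d,$$
where only agent $v$ knows $f_v$. A token carries the model along a Markov chain $(v_t)$ on $G$. The MC-SAG algorithm of Even (2023) performs the updates
$$x_{t+1}=x_t-\frac{\gamma_t}{n}\sum_{v\in V}\nabla f_v(x_{d_v(t)}),\tag{1}$$
where $d_v(t)$ is the time of the last visit to $v$ up to time $t$, or $0$ if there is none. Its rate is of order $\tau_{\rm hit}\ln(n)/T$, with $\tau_{\rm hit}$ the largest mean hitting time of the chain.

Most token algorithms need a uniform stationary law. Recursion (1) gives all agents equal weight however often they are visited, so every irreducible chain on $G$ is admissible. Even observes that this helps on the cycle, where a non-reversible walk lowers $\tau_{\rm hit}$ from order $n^2$ to order $n$. This raises the question studied here: *on which networks does this freedom help, and by how much?*

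### 1.1 Token algorithms

Optimization along a random walk goes back at least to Johansson et al. (2010). Mao et al. (2020) and Hendrikx (2023) obtain variance-reduced rates that involve mixing times. Following Even's hitting-time analysis, Powell and Lyu (2024) treat general recurrent sampling and recommend schemes with small hitting or target times. Zhu et al. (2026) give high-probability bounds for SAG and SAGA under Markov sampling. These works take the chain as given.

### 1.2 Fast random walks on a given graph

Ikeda et al. (2009) show that every connected graph has a walk with hitting time $O(n^2)$, and that no transition matrix does better on the path. Metropolis weights also give $O(n^2)$ (Nonaka et al., 2010), and David and Feige (2018) obtain this order for the cover time with a local rule.

At the other extreme, following a Hamiltonian cycle minimizes the average hitting time when such a cycle exists (Litvak and Ejov, 2009; Borkar and Miclo, 2020). Nonaka et al. (2009) give necessary conditions for a graph to admit a walk with linear cover time, and a class of graphs that do. These are the closest results to ours. To our knowledge, no $o(n^2)$ bound was known for all graphs of any fixed connectivity.

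The fastest *mixing* problem (Boyd et al., 2004; Olesker-Taylor and Zanetti, 2021) prescribes the stationary law and usually imposes reversibility. Lifted chains (Diaconis et al., 2000; Chen et al., 1999) remove diffusive behavior by adding states. We use the same principle of directed motion, but keep one state per node.

## 2. Markov chains preliminaries

**Definition 1 (Optimal hitting time).** A *walk on $G$* is an irreducible transition matrix $P$ on $V$ such that $P_{vw}>0$ only if $v=w$ or $\{v,w\}\in E$. With $\tau_w=\inf\{t\ge1:v_t=w\}$, set
$$\tau_{\rm hit}(P)=\max_{v,w}\mathbb E_v\tau_w,\qquad \tau^\star(G)=\inf_P\tau_{\rm hit}(P).$$

Requiring aperiodicity would cost at most a factor $2$, by passing to $(I+P)/2$.

**Definition 2 (Networks).** A *network* is a non-negative function $c$ on oriented edges and loops, with connected support, such that
$$c(v):=\sum_wc(v,w)=\sum_wc(w,v)\quad\text{for all }v.$$
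Its vertex set is $V(c)=\{v:c(v)>0\}$ and its *mass* is $|c|=\sum_vc(v)$. It defines the irreducible chain $P_{vw}=c(v,w)/c(v)$ on $V(c)$, with stationary law $c(\cdot)/|c|$. Its *resistance* is the metric
$$R_c(u,v)=\frac{\mathbb E_u\tau_v+\mathbb E_v\tau_u}{|c|}\quad(u\ne v).$$

Every walk comes from a network of mass $1$. A return time is at most a commute time, so
$$\tau_{\rm hit}\le|c|\max_{u,v}R_c(u,v).\tag{2}$$
For every irreducible chain, reversible or not (Aldous and Fill, 2002, Corollary 2.8),
$$R_c(u,v)^{-1}=c(u)\,\mathbb P_u(\tau_v<\tau_u).\tag{3}$$
Multiplying $c$ by $\lambda$ divides $R_c$ by $\lambda$. A *unit edge*, $c(u,v)=c(v,u)=1$, has mass $2$ and resistance $1$. Unlike in the reversible case, increasing $c$ can increase resistances: add the opposite orientation to a directed cycle.

A graph is *$k$-connected* if it has more than $k$ vertices and stays connected after deleting fewer than $k$ of them. A *flow* is an antisymmetric function $\varphi$ on oriented edges with zero divergence. If its support is connected, then $\varphi^+=\max(\varphi,0)$ is a network. We use two facts about a 2-connected graph $H$.

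- **Ears** (Menger's theorem). If $H'\subset H$ is 2-connected and $v\in V(H)\setminus V(H')$, some path through $v$ meets $H'$ exactly in its two distinct ends. Adding this *ear* to $H'$ preserves 2-connectivity and raises the *excess* ${\rm ex}(H')=|E(H')|-|V(H')|$ by one.
- **Six-flows** (Seymour, 1981). There is a flow with $|\varphi|\in\{1,\dots,5\}$ on every edge of $H$. It can be found in polynomial time (Younger, 1983).

## 3. Contributions

**Theorem 1.** Fix $k\ge1$. As $n\to\infty$,
$$\max_{G\ k\text{-connected},\ |V|=n}\tau^\star(G)=\begin{cases}\Theta(n^2)&k=1,\\ \Theta(n^{4/3})&k=2,\\ \Theta(n\log n)&k\ge3.\end{cases}$$
Only the constant in the last lower bound depends on $k$.

The case $k=1$ is due to Ikeda et al. (2009). We prove the other lower bounds in Section 4 and the matching upper bounds in Section 5. Thus every network without a single point of failure admits a walk polynomially faster than the classical bound. Tolerating two failures brings the hitting time within a logarithm of the trivial lower bound $n$. No higher fixed connectivity removes that logarithm.

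Section 6 turns Theorem 1 into tight communication bounds. Section 7 shows that, in the worst case, 3-connectivity is worth as much as one bit of routing memory in the token.

## 4. Lower bounds over all transition matrices

The ladder with $2m$ rungs has vertices $a_i,b_i$ for $1\le i\le2m$, and edges $a_ib_i$, $a_ia_{i+1}$ and $b_ib_{i+1}$.

**Theorem 2 (Subdivided ladders).** Let $m=\ell^2$, and let $G$ be obtained from this ladder by replacing each edge with a path of length at least $2\ell$. Then $\tau^\star(G)\ge\ell^4/4$.

These graphs are 2-connected, planar and of maximum degree at most $3$. The smallest has at most $12\ell^3$ vertices. Taking $\ell=\lfloor(n/12)^{1/3}\rfloor$ and lengthening one path gives the bound $\Omega(n^{4/3})$.

The obstruction is as follows. A fast walk would go out along one rail and return along the other. To reach the middle of a long rung often enough, it must also push a net current through that rung. These currents make it switch rails, and hence reverse direction.

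**Theorem 3 (Thickened trees).** Let $k,D\ge1$ and $b=2k^2$. In the complete $b$-ary tree of depth $D$, replace each edge between depths $j-1$ and $j$ with a path of length $b^{D-j}$. Attach any number of extra leaves to the root, and call the result $\mathcal T$.

Consider an irreducible chain whose states are partitioned into non-empty *fibers* $X_y$, $y\in\mathcal T$, of size at most $k$. Suppose that transitions occur only within a fiber or between adjacent fibers. If every fiber is reached from every state in mean time at most $\tau$, then
$$\tau\ge D^2b^D/16.$$

To get a $k$-connected graph, place $k$ vertices above each of the $1+Db^D$ main vertices of $\mathcal T$, and one above each extra leaf. Join all vertices in equal or adjacent fibers. Given $n$, take the largest $D$ with $k(1+Db^D)\le n$ and pad with extra leaves. Theorem 3 then gives $\tau^\star(G)=\Omega_k(n\log n)$.

Both theorems are proved in Appendix B.

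## 5. Construction of fast walks

### 5.1 Two-connected graphs

**Theorem 4.** Every 2-connected graph has a walk with $\tau_{\rm hit}=O(n^{4/3})$, computable in polynomial time. If all degrees are at most $d_{\max}$, it also has a doubly stochastic walk with $\tau_{\rm hit}=O(d_{\max}n^{4/3})$.

A directed path has small resistance, whatever its length, as long as little flow leaks from it. We build nested 2-connected subgraphs with fewer and fewer ears, and superpose six-flows of geometrically increasing strength on them. The weak flows reach remote vertices while leaking little from the strong ones. The proof is in Appendix C.

By Theorem 2, the order $n^{4/3}$ is also sharp for bounded-degree graphs when the stationary law must be uniform.

### 5.2 Three-connected graphs

**Theorem 5.** Every 3-connected graph has a walk with $\tau_{\rm hit}=O(n\log n)$, computable in polynomial time.

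We repeatedly halve an uncovered component with a cycle, and attach that cycle to the existing network at a single vertex, which preserves earlier resistances. The link may have to pass through many cut vertices of the component. Three-connectivity then forces the available routes to branch, so one of them is light enough to be reinforced cheaply. The proof is in Appendix D.

## 6. Analysis of Markov-Chain SAG along the fastest walk

**Assumption 1.** Each $f_v$ is $L_v$-smooth with $\frac1n\sum_vL_v\le L$. Moreover, $x_0=0$ and $f(x_0)-\inf f\le\Delta$.

We use the black-box procedures of Even (2023). They start from $\mathcal M_0=\{0\}$, have memory
$$\mathcal M_{t+1}={\rm Span}\{x,\nabla f_{v_t}(x):x\in\mathcal M_t\},$$
and output a point of $\mathcal M_T$. The dimension is unrestricted.

The next proposition adapts Even's Theorems 1 and 5 to a common function class. It shows that $\tau_{\rm hit}$ is the right design objective for that class.

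**Proposition 6.** Let $P$ be any walk and $\tau=\tau_{\rm hit}(P)$.

1. Under Assumption 1, recursion (1) with $\gamma_t=1/(30L\tau)$ satisfies
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{60L\Delta\tau}{T}.$$
2. For every $T$, there are functions satisfying Assumption 1 on which every black-box procedure has
$$\mathbb E\|\nabla f(x_T)\|^2=\Omega\big(L\Delta\min(1,\tau/T)\big).$$

**Corollary 7.** Let the walk be chosen from $G$ alone, and let $\varepsilon\le L\Delta/(C\ln n)$ for a large absolute constant $C$. The number of token steps necessary and sufficient to guarantee $\mathbb E\|\nabla f\|^2\le\varepsilon$ under Assumption 1 is $\Theta(\tau^\star(G)L\Delta/\varepsilon)$. Its worst case is $\Theta(n^{4/3}L\Delta/\varepsilon)$ over 2-connected graphs, and $\Theta(n\log(n)L\Delta/\varepsilon)$ over $k$-connected graphs for fixed $k\ge3$.

Both are proved in Appendix E. The upper bounds cover Even's setting $L_v\equiv L$. The lower bound uses unequal constants $L_v$, and we do not claim it for that smaller class.

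## 7. Discussion of our results

### 7.1 Comparison with reversible walks

| Vertex connectivity | Best reversible walk | Best walk |
|---|---|---|
| $1$ | $n^2$ | $n^2$ |
| $2$ | $n^2$ | $n^{4/3}$ |
| fixed $k\ge3$ | $n^2$ | $n\log n$ |

*Table 1: Order of the optimal hitting time on the worst graph of each class.*

For reversible walks, the Nash-Williams inequality gives $\tau_{\rm hit}\ge{\rm Diam}(G)^2$, and $k$-connected graphs can have diameter of order $n/k$. Non-reversibility is therefore essential.

Edge connectivity cannot replace vertex connectivity. Glue $s$ copies of $K_{k+1}$ in a row at cut vertices. This graph is $k$-edge-connected. If a fraction $m_i$ of the steps uses the edges of the $i$-th copy, the commute time across that copy is at least $2/m_i$. Commute times add at cut vertices, so $\tau^\star\ge\sum_i1/m_i\ge s^2$.

### 7.2 Tokens with routing memory

A token with $s$ routing states is a Markov chain on $V\times\{1,\dots,s\}$ whose first coordinate stays put or moves along an edge. Its hitting time is the largest mean time needed to reach a node from a state.

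**Corollary 8.** For every fixed $s\ge2$, the optimal hitting time with $s$ routing states on the worst connected graph is $\Theta(n\log n)$.

*Proof.* For the lower bound, apply Theorem 3 with $k=s$ to a recurrent class of the token on $\mathcal T$.

For the upper bound, split a rooted spanning tree into heavy paths (Sleator and Tarjan, 1983), so that each route to the root changes path at most $\log_2n$ times. With two routing states, each path becomes a directed cycle of unit weight, going down in one state and up in the other. Resistances within such a cycle are $1$. Attach each cycle to its parent by a unit edge. The mass is at most $4n$, and resistances are $O(\log n)$ by Lemma 9 below. Apply (2). ∎

With more routing memory, a token can follow a tour of a spanning tree in $2(n-1)$ steps. Our results measure the cost of choosing the next node from the current state alone.

**Conclusion.** Letting the walk be non-reversible lowers the worst-case hitting time from $n^2$ to $n^{4/3}$ on 2-connected networks and to $n\log n$ on 3-connected ones, and both orders are optimal. Our constructions use the whole graph and are optimal over each class. We leave open whether $\tau^\star(G)$ can be efficiently approximated on every individual graph.

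## Appendix A. Preliminary results

### A.1 Gluing networks and following paths

**Lemma 9 (Gluing).** If $V(c)\cap V(c')$ is a single vertex $z$, then $R_{c+c'}=R_c$ on $V(c)$. In particular, adding loops does not change resistances.

*Proof.* Fix distinct $u,v\in V(c)$. By (3), $R_c(u,v)^{-1}=\sum_wc(u,w)g(w)$, where $g(u)=0$, $g(v)=1$ and $g$ is harmonic elsewhere. Extending $g$ by the constant $g(z)$ on $V(c')$ gives the corresponding function for $c+c'$. New terms enter the sum only if $u=z$, and then they vanish. ∎

**Lemma 10 (Leaky paths).** Let $\varphi$ be a flow with connected support, and let $z_0,\dots,z_s$ be a path with $|\varphi|\ge q>0$ on its edges. The *leak* $\lambda_i$ at an interior vertex $z_i$ is the sum of $|\varphi|$ over its incident edges off the path. With $\Lambda=\sum_{0<i<s}\lambda_i$,
$$R_{\varphi^+}(z_0,z_s)\le\frac2q+\frac{4\Lambda}{q^2}.$$

*Proof.* Scan the path, and cut it at $z_i$ whenever the leak since the last cut, including $\lambda_i$, reaches $q/2$. This gives at most $1+2\Lambda/q$ pieces, each with interior leak less than $q/2$.

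If both path edges at $z_i$ pointed inwards, or both outwards, conservation would give $\lambda_i\ge2q$. Hence each piece is a directed path for $\varphi^+$, say from $u$ to $v$. At an interior vertex, the walk takes the next edge of the piece with probability at least $q/(q+\lambda_i)\ge1-\lambda_i/q$. By (3),
$$R_{\varphi^+}(u,v)^{-1}\ge q\prod_i(1-\lambda_i/q)\ge q/2,$$
where the product is over the interior of the piece. The triangle inequality finishes the proof. ∎

### A.2 Traces and capacities

Here $|c|=1$, and *frequency* means the almost sure long-run number of occurrences per step.

For $S\subset V$ and $u,v\in S$, let $c_S(u,v)$ be the frequency of visits to $u$ for which the next visit to $S$ is at $v$. It is balanced:
$$\sum_vc_S(u,v)=\sum_vc_S(v,u)=c(u).$$

For disjoint non-empty $A,B$, a *passage* from $A$ to $B$ is a stretch of trajectory from $A$ to $B$ with no intermediate state in $A\cup B$. Let ${\rm Cap}(A,B)$ be the frequency of these passages. The two directions alternate, so ${\rm Cap}$ is symmetric.

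Suppose that each of $A,B$ is reached from any state of the other in mean time at most $\tau$. Then $j$ round trips take mean time at most $2j\tau$, and Fatou's lemma gives
$${\rm Cap}(A,B)\ge\frac1{2\tau}.\tag{4}$$

The following identities belong to standard non-reversible potential theory (see Gaudillière and Landim, 2014).

**Lemma 11.** Let $A\cup B\subset S$. Let $h(v)$ be the probability of reaching $B$ before $A$ from $v$, with $h=0$ on $A$ and $h=1$ on $B$. Then
$$2\,{\rm Cap}(A,B)=\sum_{u,v\in S}c_S(u,v)\big(h(v)-h(u)\big)^2.\tag{5}$$
Moreover, whenever $A\subset W\subset S\setminus B$,
$${\rm Cap}(A,B)=\sum_{u\in W,\ v\in S\setminus W}\big[c_S(u,v)h(v)-c_S(v,u)h(u)\big].\tag{6}$$

*Proof.* Put $\eta(u)=\sum_{v\in S}c_S(u,v)(h(v)-h(u))$. By the strong Markov property, $\eta$ vanishes off $A\cup B$ and sums to ${\rm Cap}(A,B)$ on $A$. By balance it sums to zero on $S$, hence to $-{\rm Cap}(A,B)$ on $B$.

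Balance also shows that the right side of (5) equals $-2\sum_uh(u)\eta(u)$, and that the right side of (6) equals $\sum_{u\in W}\eta(u)$. ∎

**Lemma 12 (Threads).** Let $z_0,\dots,z_s$ be a path whose interior vertices have degree $2$ in $G$. Let $M$ be the total weight of its edges, in both directions. The current $J=c(z_{i-1},z_i)-c(z_i,z_{i-1})$ does not depend on $i$; orient the path so that $J\ge0$. Let $F$ and $F'$ be the frequencies of forward and backward passages between its ends along the path. Then
$$F-F'=J,\qquad F+F'\le\frac Ms,\qquad F'\le\frac M{2s^2}.$$

*Proof.* Balance makes $J$ constant. Each passage uses at least $s$ steps on the edges of the path, which gives the second claim.

Write $p_i=c(z_{i-1},z_i)$ and $q_i=p_i-J$. Let $g_i$ be the probability of reaching $z_s$ before $z_0$ from $z_i$. The increments $\delta_i=g_i-g_{i-1}$ are non-negative and sum to $1$. We have $F=p_1\delta_1$ and $F'=q_s\delta_s$, and harmonicity gives $q_i\delta_i=p_{i+1}\delta_{i+1}$.

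Summing $p_i\delta_i-q_i\delta_i=J\delta_i$ gives $F-F'=J$. The same relations show that $q_i\delta_i$ is non-increasing, hence at least $F'$. Therefore
$$s\sqrt{F'}\le\sum_i\sqrt{q_i\delta_i}\le\Big(\sum_iq_i\Big)^{1/2}\le\sqrt{M/2}.\qquad∎$$

## Appendix B. Lower bounds

### B.1 Proof of Theorem 2

Take any walk, with network $c$ of mass $1$ and hitting time $\tau$. Suppose that $\tau<\ell^4/4$. Let $S$ be the set of original ladder vertices.

For $1\le j\le m$, *cell $j$* consists of the four subdivided edges among $a_{2j-1},b_{2j-1},a_{2j},b_{2j}$. The cells are disjoint. Hence at least $m/2$ of them are *light*, meaning that their edges have total weight at most $2/m=2/\ell^2$.

*Every side of a light cell carries a current.* Consider a side with ends $u,v$, oriented so that its current $J$ is non-negative. Let $w$ be a vertex of this side at distance at least $\ell$ from both ends. Apply (4), and then Lemma 12 to the two halves:
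$$\frac1{2\tau}\le{\rm Cap}(\{u,v\},\{w\})\le J+\frac{2/\ell^2}{2\ell^2}=J+\ell^{-4}.$$
Thus $J\ge1/(4\tau)$. Lemma 12 for the whole side now gives
$$c_S(u,v)+c_S(v,u)\ge\frac1{4\tau}.\tag{7}$$

*The potential varies on every light cell.* Use Lemma 11 with $A=\{a_1\}$ and $B=\{a_{2m}\}$, and write $\Gamma={\rm Cap}(A,B)$. Let $\omega_j$ be the maximum minus the minimum of $h$ on the four corners of a light cell $j$.

Take $W=\{a_i,b_i:i\le2j-1\}$. Only the two rails of cell $j$ cross this cut. By balance, the total $c_S$-weight across it has the same value $\Phi$ in both directions. Lemma 12 gives
$$2\Phi\le\frac{2/\ell^2}{2\ell}=\ell^{-3}.$$
By (6), $\Gamma\le\Phi\omega_j$. Hence $\omega_j\ge2\ell^3\Gamma$.

*Energy.* The four increments of $h$ around the cell have absolute sum at least $2\omega_j$, so their squares sum to at least $\omega_j^2$. By (5) and (7),
$$2\Gamma\ge\frac m2\cdot\frac1{4\tau}\cdot4\ell^6\Gamma^2=\frac{\ell^8\Gamma^2}{2\tau}.$$
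Since $\Gamma\ge1/(2\tau)$, we obtain $\tau^2\ge\ell^8/8$. This contradicts $\tau<\ell^4/4$. ∎

### B.2 Proof of Theorem 3

Normalize $|c|=1$. Below, *nodes* are the vertices of the $b$-ary tree before subdivision.

For a node $y$ of depth $j\ge1$ with parent $p$, let $\Phi_y={\rm Cap}(X_p,X_y)>0$. A passage in either direction makes at least $b^{D-j}$ steps above the edges of the path from $p$ to $y$. These paths are edge-disjoint, so
$$\sum_y2b^{D-{\rm depth}(y)}\Phi_y\le1.\tag{8}$$

For $x,z\in X_p$, let $g_y(x,z)$ be the frequency of excursions away from $X_p$ that start at $x$, visit $X_y$, and end at $z$. Each such excursion starts with a passage from $X_p$ to $X_y$ and ends with a passage back, and all passages arise exactly once in this way. Thus the two marginals of $g_y$ are the frequencies of passages starting at $x$ and ending at $z$, respectively. Its total weight is $\Phi_y$.

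Call $y$ *good* if
$$g_y(x,z)\le\sum_{y'\ne y\text{ child of }p}g_{y'}(x,z)\qquad\text{for all }x,z\in X_p.$$
For each pair $(x,z)$, at most one child violates this inequality. There are at most $k^2=b/2$ pairs, so at least half the children of every internal node are good.

*One branch.* Fix a root-to-leaf branch $y_0,\dots,y_D$, and write $X_j=X_{y_j}$. Apply Lemma 11 with $S=\bigcup_jX_j$, $A=X_0$ and $B=X_D$. Let $\Gamma={\rm Cap}(A,B)$ and
$$\mathcal E_j=\sum_{x\in X_{j-1}}\sum_{v\in S}c_S(x,v)\big(h(v)-h(x)\big)^2.$$
By (5), $\sum_j\mathcal E_j\le2\Gamma$.

Take $W=X_0\cup\dots\cup X_{j-1}$ in (6). Using the marginals of $g_{y_j}$, we get
$$\Gamma=\sum_{x\in X_{j-1},\,v\in X_j}c_S(x,v)\big(h(v)-h(x)\big)+\sum_{x,z\in X_{j-1}}g_{y_j}(x,z)\big(h(x)-h(z)\big).$$
The weights in each sum add up to $\Phi_{y_j}$.

An excursion from $X_{j-1}$ towards a sibling of $y_j$ avoids $S$ until it ends, and cannot visit two siblings. Therefore $g_{y_j}(x,z)\le c_S(x,z)$ when $y_j$ is good. In that case Cauchy–Schwarz gives $\Gamma^2\le2\Phi_{y_j}\mathcal E_j$. Summing over $j$ and using (4),
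$$\sum_{j:\,y_j\text{ good}}\frac1{\Phi_{y_j}}\le\frac4\Gamma\le8\tau.$$

*Averaging.* Choose the branch uniformly at random. The mean number of good nodes on it is at least $D/2$. By (8), $\mathbb E\sum_j\Phi_{y_j}\le1/(2b^D)$. A second use of Cauchy–Schwarz yields
$$\frac{D^2}4\le\mathbb E\Big[\sum_j\Phi_{y_j}\Big]\;\mathbb E\Big[\sum_{j:\,y_j\text{ good}}\Phi_{y_j}^{-1}\Big]\le\frac{4\tau}{b^D}.\qquad∎$$

## Appendix C. Two-connected graphs: proof of Theorem 4

**Lemma 13 (Coarsening).** Let $H$ be 2-connected, with non-negative vertex weights of total at most $W$, and let $\rho>0$. There is a 2-connected subgraph $H'$ with ${\rm ex}(H')\le W/\rho$ such that every vertex of $H$ has a path to $H'$ whose vertices outside $H'$ weigh at most $\rho$ in total.

*Proof.* Start with any cycle. While some vertex has no such path, add an ear through it. The new vertices weigh more than $\rho$, since otherwise the ear would supply such a path. Hence at most $W/\rho$ ears are added. ∎

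*The subgraphs.* Let $I$ be the least integer such that $\theta=16^I$ satisfies $\theta^3\ge n$. Then $\theta<16n^{1/3}$. Set $p_j=16^j/\theta$ for $0\le j\le I$. We construct 2-connected subgraphs $H_0\supset\dots\supset H_I$ with
$${\rm ex}(H_j)\le\theta^2\,64^{-j}.\tag{9}$$

Obtain $H_0$ by applying Lemma 13 to $G$ with unit weights and $\rho=\theta$. Then ${\rm ex}(H_0)\le n/\theta\le\theta^2$, and every vertex is within distance $\theta$ of $H_0$.

Given $H_0,\dots,H_i$, give each $z\in V(H_i)$ the weight
$$w_i(z)=5\sum_{j\le i}p_j\big(\deg_{H_j}(z)-2\big).$$
The numbers $\deg_{H_j}(z)-2$ are non-negative and sum to $2\,{\rm ex}(H_j)$ over $V(H_j)$. By (9), the total weight is at most
$$10\,\theta\sum_{j\ge0}4^{-j}\le14\,\theta.$$
If $i<I$, obtain $H_{i+1}$ by applying Lemma 13 to $H_i$ with these weights and $\rho_i=14\cdot64^{i+1}/\theta$. This preserves (9).

*The flow.* Let $\varphi_j$ be a six-flow on $H_j$, extended by zero, and put $\varphi=\sum_{j\le I}p_j\varphi_j$. If $i'$ is the last index for which an edge $e$ belongs to $H_{i'}$, then
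$$\tfrac23\,p_{i'}\le p_{i'}-5\sum_{j<i'}p_j\le|\varphi(e)|\le6.$$
So $\varphi$ has support $H_0$, and $|\varphi|\ge2p_i/3$ throughout $H_i$. The network $\varphi^+$ has mass at most $6|E(H_0)|\le12n$.

*The resistances.* Let $i<I$ and $v\in V(H_i)$. Take the path given by Lemma 13 in $H_i$, stopped at its first vertex $v'$ in $H_{i+1}$.

An interior vertex $z$ lies outside $H_{i+1}$, so the flows $\varphi_j$ with $j>i$ vanish on its edges. Its two path edges belong to every $H_j$ with $j\le i$. Its leak is therefore at most $w_i(z)$, and the total leak is at most $\rho_i$. Lemma 10 gives
$$R_{\varphi^+}(v,v')\le\frac3{p_i}+\frac{9\rho_i}{p_i^2}=3\theta\,16^{-i}+8064\,\theta\,4^{-i}.$$
These bounds sum to $O(\theta)$, so every vertex of $H_0$ is within resistance $O(\theta)$ of $H_I$.

Any two vertices of $H_I$ are joined by a path in $H_I$. It has $|\varphi|\ge2/3$ and total leak at most $\sum_zw_I(z)\le14\theta$. By Lemma 10 their resistance is at most $3+126\theta$. Thus all resistances in $\varphi^+$ are $O(\theta)$.

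*The remaining vertices.* Attach them one at a time by unit edges, along a breadth-first forest rooted in $H_0$. This adds mass at most $2n$. The forest has depth at most $\theta$, so by Lemma 9 all resistances remain $O(\theta)$. By (2),
$$\tau_{\rm hit}=O(n\theta)=O(n^{4/3}).$$

Finally, $c(v)\le6d_{\max}$ at every vertex. Adding loops to make all these weights equal to $6d_{\max}$ gives a doubly stochastic walk with mass $6d_{\max}n$ and the same resistances. The construction uses only shortest paths, ears and six-flows, so it takes polynomial time. ∎

## Appendix D. Three-connected graphs: proof of Theorem 5

### D.1 Separators and small networks

The first lemma is known (see Kao, 1988; Birmelé et al., 2007). We include its short proof.

**Lemma 14.** Every connected graph $H$ has a vertex, an edge or a cycle $Z$ such that all components of $H-V(Z)$ have at most $|V(H)|/2$ vertices.

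*Proof.* In a depth-first search tree, take the path from the root to the deepest vertex whose subtree contains more than half of the vertices. There are no cross edges, so deleting this path leaves only components of the required size. Trim its ends while this remains true, obtaining $z_1,\dots,z_s$.

Suppose that $s\ge3$. Then $H-\{z_2,\dots,z_s\}$ has a component containing more than half of the vertices, and it must contain $z_1$. Likewise, $H-\{z_1,\dots,z_{s-1}\}$ has such a component containing $z_s$. These components intersect, and both avoid the interior of the path. Their union therefore closes the path into a cycle. ∎

**Lemma 15.** Let $B$ be a 2-connected graph or a single edge. Mark at most four vertices and at most one cycle in $B$. There is a network $c$ on $B$ containing all marked vertices and the marked cycle's vertices, with $|c|\le18(|V(c)|-1)$ and all resistances at most $162$.

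*Proof.* For a single edge, use a unit edge. Otherwise, start from the marked cycle, or from any cycle, and add at most four ears to include the marked vertices. Take the positive part of a six-flow on this subgraph.

Its mass is at most $5(|V(c)|+4)\le18(|V(c)|-1)$, because $|V(c)|\ge3$. Every path has leak at most $5\sum_z(\deg z-2)\le40$. Apply Lemma 10 with $q=1$. ∎

### D.2 Splitting one component

Let $G$ be 3-connected, let $S\subset V$ be non-empty, and let $U$ be the vertex set of a component of $G-S$. An *exit* is a vertex of $U$ with a neighbor in $S$. We regard a single vertex as a network of mass zero. Put $C_1=9\cdot162$.

**Lemma 16.** There is a network $c_U$ with vertex set $Q\subset U$ and mass at most $90|Q|$, together with an exit $e\in Q$, such that:

1. Every $z\in Q$ satisfies $R_{c_U}(e,z)\le C_1(4+\log_2|U|)$.
2. Every component $U'$ of $G[U\setminus Q]$ has $|U'|\le|U|/2$, and every $z\in Q$ adjacent to $U'$ satisfies
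$$R_{c_U}(e,z)\le C_1\big(4+\log_2(|U|/|U'|)\big).$$

*Proof.* The case $|U|=1$ is immediate. Otherwise, take $Z$ from Lemma 14 in $G[U]$, and fix $r\in V(Z)$.

*Step 1: a tree on $U$.* The *blocks* of $G[U]$ are its bridges and its maximal 2-connected subgraphs. The *top* of a block is its unique vertex closest to $r$. Every vertex other than $r$ is a non-top vertex of exactly one block; call the top of that block its *parent*. This defines a tree on $U$ rooted at $r$.

Let $U_x$ consist of $x$ and its descendants. Every edge of $G[U]$ joins a parent to a child, or joins two siblings. Consequently,
$$\text{all neighbors in }U\text{ of }U_x\setminus\{x\}\text{ lie in }U_x.\tag{10}$$

*Step 2: branching.* Call a vertex *fertile* if it has a child. Suppose that a fertile vertex $x$ has no exit among its children and grandchildren. Then $x$ and its fertile grandchildren separate its children from $S$ in $G$. By 3-connectivity, $x$ has at least two fertile grandchildren.

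Applying this twice, a fertile $x$ either has an exit within the next four generations, or has four fertile descendants in the fourth generation. In the second case, their subtrees are disjoint, so two of them have size at most $|U_x|/3$.

We now define *junctions* and their *targets*. The root $r$ is a junction of rank $0$. Let $x$ be a junction of rank $j$.

- If there is an exit within the next four generations, choose one as the only target of $x$, and call $x$ *terminal*.
- Otherwise, the two descendants just found are the targets of $x$, and are junctions of rank $j+1$.

The junctions form a finite binary tree, and
$$|U_x|\le3^{-j}|U|\quad\text{for every junction }x\text{ of rank }j.\tag{11}$$

*Step 3: the pieces.* For each junction $x$, consider the tree paths from $x$ to its targets. They contain at most eight parent–child pairs. Mark each pair in its block; a block then has at most three marked vertices. For $x=r$, also mark $Z$ if it is an edge or a cycle. It lies in a single block, whose top is $r$.

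Apply Lemma 15 in each of these at most nine blocks, and let $c_x$ be the sum of the resulting networks.

Different junctions use different blocks. Indeed, the blocks used by $x$ have their tops in $U_x$, at most three generations below $x$, while the next junctions are four generations below. Add all the block networks in order of the depth of their tops, starting from the vertex $r$. Each meets what precedes it exactly at its top. So Lemma 9 applies, also after rescaling any of them.

In particular, resistances within each $c_x$ are at most $C_1$. If $Q=\bigcup_xV(c_x)$, the total mass $M=\sum_x|c_x|$ is at most $18|Q|$.

*Step 4: reinforcing one route.* Start from $x_0=r$. From a non-terminal junction $x_j$, move to the target $x_{j+1}$ whose subtree of junctions carries the smaller total mass. Stop at a terminal junction, and let $e$ be its target. Then $|c_{x_j}|\le2^{-j}M$.

Multiply each $c_{x_j}$ by $(3/2)^j$, keep the other pieces unchanged, and let $c_U$ be the sum of all pieces. We have
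$$|c_U|\le M+M\sum_{j\ge0}(3/4)^j\le90|Q|,\qquad R_{c_U}(e,r)\le C_1\sum_{j\ge0}(2/3)^j=3C_1.$$

This proves the resistance bounds for $z=r$. Any other $z\in Q$ lies in $V(c_x)\cap(U_x\setminus\{x\})$ for some junction $x$, of rank $j$ say. Hence
$$R_{c_U}(e,z)\le3C_1+(j+1)C_1.$$
By (11), $j\le\log_2|U|$, which proves the first claim.

Let $U'$ be a component of $G[U\setminus Q]$. Since $V(Z)\subset Q$, we have $|U'|\le|U|/2$. The set $U'$ is connected and avoids $x\in Q$. If it is adjacent to $z$, then (10) forces $U'\subset U_x$. By (11), $j\le\log_2(|U|/|U'|)$, which proves the second claim. ∎

### D.3 The recursion

Start from $S=\{o\}$ for an arbitrary vertex $o$, and put $C_2=1+5C_1$. We maintain a network on $S$ such that
$$R(o,s)\le C_2\log_2(n/|U|)\tag{12}$$
whenever $s\in S$ is adjacent to a component $U$ of $G-S$. This holds initially.

While $S\ne V$, choose a component $U$ and apply Lemma 16. Join $e$ to one of its neighbors in $S$ by a unit edge, add $c_U$, and replace $S$ with $S\cup Q$. By Lemma 9, resistances within the old network and within $c_U$ are unchanged.

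Let $U'\subset U$ be a new component. Its neighbors in the old set $S$ still satisfy (12). Since $\log_2(|U|/|U'|)\ge1$, a neighbor $z\in Q$ satisfies
$$R(o,z)\le C_2\log_2\frac n{|U|}+1+4C_1+C_1\log_2\frac{|U|}{|U'|}\le C_2\log_2\frac n{|U'|}.$$
The other components have no neighbor in $Q$. So (12) is preserved.

Similarly, the first claim of Lemma 16 gives $R(o,z)\le C_2(1+\log_2n)$ for every $z\in Q$. The sets $Q$ are disjoint and non-empty, so the final mass is at most $92n$. By (2),
$$\tau_{\rm hit}\le184\,C_2\,n(1+\log_2n).$$
There are at most $n$ rounds, each taking polynomial time. ∎

## Appendix E. MC-SAG: proofs of Proposition 6 and Corollary 7

Let $m=\lceil2\tau\rceil\le3\tau$. Markov's inequality and the Markov property give, for all $u,v$,
$$\mathbb P_u(\tau_v>i)\le2^{-\lfloor i/m\rfloor},\qquad \mathbb E_u\tau_v^2\le2\,\mathbb E_u\sum_{t<\tau_v}(\tau_v-t)\le2\tau^2.\tag{13}$$

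### E.1 Upper bound

Write (1) as $x_{t+1}=x_t-\gamma G_t$. Since $f$ is $L$-smooth and $\gamma\le1/(2L)$, the descent inequality used by Even (2023) reads
$$f(x_{t+1})\le f(x_t)-\frac\gamma2\|\nabla f(x_t)\|^2-\frac\gamma4\|G_t\|^2+\frac\gamma2\|G_t-\nabla f(x_t)\|^2.\tag{14}$$

Let $\alpha_i=(1+i/\tau)^2$, so that $\sum_{i\ge1}\alpha_i^{-1}\le\tau$. Two uses of Cauchy–Schwarz give
$$\|G_t-\nabla f(x_t)\|^2\le L\sum_v\frac{L_v}n\|x_t-x_{d_v(t)}\|^2\le L\gamma^2\tau\sum_v\frac{L_v}n\sum_{s=d_v(t)}^{t-1}\alpha_{t-s}\|G_s\|^2.$$

For $s<t$, the condition $s\ge d_v(t)$ says that $v$ is not visited during $(s,t]$. The vector $G_s$ is determined by $v_0,\dots,v_s$. Condition on these states and use (13), together with
$$\sum_{i\ge1}\alpha_i2^{-\lfloor i/m\rfloor}\le m\sum_{j\ge0}(3j+4)^22^{-j}=134m\le402\tau.$$
This yields
$$\sum_{t<T}\mathbb E\|G_t-\nabla f(x_t)\|^2\le402\,\gamma^2L^2\tau^2\sum_{s<T}\mathbb E\|G_s\|^2\le\frac12\sum_{s<T}\mathbb E\|G_s\|^2.$$
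Summing (14) gives $\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le2\Delta/\gamma=60L\Delta\tau$. ∎

### E.2 Lower bound

As in Scaman et al. (2017) and Even (2023), we split a hard function between two agents. For every $N$, Carmon et al. (2020, Lemmas 1–3) construct a function $F=\sum_{i=1}^N\psi_i$ on $\mathbb R^N$ with the following properties:

- The term $\psi_1$ depends only on coordinate $1$. For $i\ge2$, the term $\psi_i$ depends only on coordinates $i-1$ and $i$, and its gradient vanishes when coordinate $i-1$ is zero.
- Each $\psi_i$ is $\ell_0$-smooth, for an absolute constant $\ell_0$.
- $F(0)-\inf F\le12N$, and $\|\nabla F(x)\|\ge1$ whenever coordinate $N$ of $x$ is zero.

The sums $F_{\rm odd}$ and $F_{\rm even}$ over odd and even indices are $\ell_0$-smooth, because their terms involve disjoint coordinates.

The memory only grows, so we may assume $T\ge\tau$. By (2), some $u\ne w$ have mean commute time at least $\tau$. Set
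$$j=\lceil64T/\tau\rceil,\qquad N=2j+1,\qquad a=\frac\Delta{12N},\qquad\beta^2=\frac{2\ell_0a}L.$$
Let $f_u(x)=naF_{\rm odd}(x/\beta)$ and $f_w(x)=naF_{\rm even}(x/\beta)$, and let all other functions be zero. Assumption 1 holds. While coordinate $N$ is zero,
$$\|\nabla f\|^2\ge\frac{a^2}{\beta^2}=\frac{L\Delta}{24\ell_0N}.$$

Suppose that the memory is supported on the first $i$ coordinates. One step can add only coordinate $i+1$, and only at $u$ if $i$ is even, or at $w$ if $i$ is odd. Reaching coordinate $N$ thus requires $j$ round trips $u\to w\to u$.

Their durations are independent and identically distributed, with mean at least $\tau$ and, by (13), second moment at most $8\tau^2$. Since $T\le j\tau/2$, Chebyshev's inequality shows that they finish by time $T$ with probability at most $32/j\le1/2$. As $N=O(T/\tau)$, the claim follows. ∎

### E.3 Proof of Corollary 7

The lower bound is Proposition 6(2), which holds for every walk.

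For the upper bound, take a walk with $\tau\le2\tau^\star(G)$. The token first collects all gradients at $x_0$, which initializes (1). By (13) and a union bound, this finishes within $O(\tau\ln(nL\Delta/\varepsilon))$ steps, except with probability at most $\varepsilon/(4L\Delta)$. On that exceptional event, output $x_0$, which satisfies $\|\nabla f(x_0)\|^2\le2L\Delta$.

Otherwise, run (1) for $\lceil120L\Delta\tau/\varepsilon\rceil$ steps and output a uniformly random iterate. The expected squared gradient norm is at most $\varepsilon$. Under the stated condition on $\varepsilon$, the total number of steps is $O(\tau L\Delta/\varepsilon)$. Theorem 1 gives the worst-case orders. ∎
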